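# A SHORT PROOF THAT DETERMINANT-BASED SHAPE IS CANONICAL

Claude

*Autonomous unpublished manuscript*

### Abstract

The scatter matrix of an elliptical distribution can be split into a scale and a shape in many ways, one for each homogeneous scale functional. Paindaveine proved that, for differentiable scale functionals satisfying a nondegeneracy condition and for radial densities with finite Fisher information, scale and shape are orthogonal at every parameter value if and only if shape matrices are normalized by their determinant. We give a short, self-contained proof under the same assumptions. The scale–shape information is a positive multiple of the gradient of the log-determinant along the set of shape matrices. Since that set is connected, the information vanishes identically exactly when all shape matrices have the same determinant. The accompanying characterization of adaptivity, understood as equality of the parametric and semiparametric information for shape, follows from the same computation.

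*Key words and phrases:* Adaptivity; Elliptical distributions; Fisher information; Parameter orthogonality; Scale functional; Shape matrix

## 1 Introduction.

Principal directions, canonical correlations and the hypothesis of sphericity are unaffected when a scatter matrix is multiplied by a positive number. It is therefore customary to normalize scatter. Let $\mathcal S_k$, $k\ge2$, be the cone of symmetric positive definite $k\times k$ matrices, and let $S:\mathcal S_k\to(0,\infty)$ be *homogeneous*, meaning that $S(\lambda\boldsymbol\Sigma)=\lambda S(\boldsymbol\Sigma)$ for $\lambda>0$. Every $\boldsymbol\Sigma\in\mathcal S_k$ then factors as $\sigma^2\mathbf V$, where $\sigma^2:=S(\boldsymbol\Sigma)$ is the squared *scale* and the *shape matrix* $\mathbf V$ lies in $\mathcal V_k^S:=\{\mathbf V\in\mathcal S_k:S(\mathbf V)=1\}$. Common examples are

- (i) $S(\boldsymbol\Sigma)=\Sigma_{11}$ (Hallin and Paindaveine (2006a)),
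- (ii) $S(\boldsymbol\Sigma)=(\operatorname{tr}\boldsymbol\Sigma)/k$ (Tyler (1987)), and
- (iii) $S_d(\boldsymbol\Sigma):=|\boldsymbol\Sigma|^{1/k}$, where $|\cdot|$ is the determinant (Tatsuoka and Tyler (2000)).

These choices can be compared in the elliptical model, where an observation $\mathbf X$ has density

$$p_{\boldsymbol\theta,\boldsymbol\Sigma}(\mathbf x)=\frac{c_{k,f_1}}{|\boldsymbol\Sigma|^{1/2}}\,f_1\big(d(\mathbf x,\boldsymbol\theta;\boldsymbol\Sigma)\big),\qquad d(\mathbf x,\boldsymbol\theta;\boldsymbol\Sigma):=\big((\mathbf x-\boldsymbol\theta)'\boldsymbol\Sigma^{-1}(\mathbf x-\boldsymbol\theta)\big)^{1/2}.\tag{1}$$

Here $\boldsymbol\theta\in\mathbb R^k$, and the *radial density* $f_1:(0,\infty)\to(0,\infty)$ satisfies $\int_0^\infty r^{k-1}f_1(r)\,dr<\infty$. For identifiability, $f_1$ is standardized so that $d(\mathbf X,\boldsymbol\theta;\boldsymbol\Sigma)$ has median one. Under the regularity Assumptions (A1) and (A2) below, Paindaveine (2008) showed that $S_d$ is the only scale functional for which, at all parameter values,

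- (a) the Fisher information between scale and shape is zero, and
- (b) no information about shape is lost when location, scale and radial density are all unknown.

The characterization by (a) is his main theorem. He deduces the one by (b) using the fact, which goes back to Bickel (1982), that an unknown $f_1$ causes no further loss once the scale is unknown.

The scale–shape information was computed by Hallin and Paindaveine (2006a) for choice (i) and by Paindaveine (2008) for general $S$. Hallin and Paindaveine (2006b) study the resulting efficiency losses. That $S_d$ has properties (a) and (b) has since been obtained by other routes. Fortunati et al. (2025), working with finite second moments, project directly on the nuisance tangent space. Yang et al. (2026, Section 4.2), in complex elliptical models, obtain orthogonality to scale and radial parameters using the fact that the log-determinant has zero derivative along unit-determinant matrices. Our proof of sufficiency rests on these known ideas.

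For the uniqueness of $S_d$, the only proof we know is the original one. It determines the gradient of $S$ from the null space of a constraint matrix, then recovers $S$ by integration. The purpose of this note is to show that there is no need to solve for that gradient. Property (a) says directly that the determinant is constant on $\mathcal V_k^S$, and the equation $|\boldsymbol\Sigma/S(\boldsymbol\Sigma)|=1$ is the desired conclusion.

Section 2 gives the assumptions and defines the scale–shape information. Section 3 states the theorem and its corollary, and compares the two proofs. Section 4 contains the proofs, which use no result from the papers above.

## 2 Assumptions, notation, and Fisher information.

We work under the two assumptions of Paindaveine (2008).

ASSUMPTION (A1). *The function $S$ is homogeneous and differentiable, $\partial S/\partial\Sigma_{11}$ vanishes nowhere on $\mathcal S_k$, and $S(\mathbf I_k)=1$.*

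Put $R:=d(\mathbf X,\boldsymbol\theta;\boldsymbol\Sigma)$ and $\mathbf U:=\boldsymbol\Sigma^{-1/2}(\mathbf X-\boldsymbol\theta)/R$, all square roots being symmetric. Passing to polar coordinates in (1) shows that $R$ has density proportional to $r^{k-1}f_1(r)$, and that $\mathbf U$ is uniform on the unit sphere and independent of $R$. In particular, $\mathrm E[\mathbf U\mathbf U'\mid R]=\mathbf I_k/k$.

ASSUMPTION (A2). *The radial density $f_1$ is absolutely continuous, with a.e. derivative $\dot f_1$. With $\varphi_{f_1}:=-\dot f_1/f_1$, both $\varphi_{f_1}(R)$ and $W:=R\,\varphi_{f_1}(R)$ have finite second moments.*

For a symmetric matrix $\mathbf v$, let $\mathring{\mathbf v}\in\mathbb R^K$, $K:=k(k+1)/2-1$, list the upper-triangular entries other than $v_{11}$. The model is parametrized by $\boldsymbol\vartheta:=(\boldsymbol\theta',\sigma^2,\mathring{\mathbf V}')'$. We write $\boldsymbol\Theta_S$ for the set of its values as $\boldsymbol\theta\in\mathbb R^k$, $\sigma^2>0$ and $\mathbf V\in\mathcal V_k^S$ vary.

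Call a symmetric matrix $\mathbf v$ *tangent* at $\mathbf V\in\mathcal V_k^S$ if the derivative of $S$ at $\mathbf V$ in the direction $\mathbf v$ is zero. By (A1), this condition leaves $\mathring{\mathbf v}$ free and determines $v_{11}$. Thus a tangent $\mathbf v$ is the velocity of the shape matrix when its coordinates move with velocity $\mathring{\mathbf v}$.

The scores for scale and for a symmetric direction $\mathbf v$ are

$$\ell_{\rm sc}:=\frac{d}{dt}\Big|_{t=0}\log p_{\boldsymbol\theta,(\sigma^2+t)\mathbf V}(\mathbf X),\qquad \ell_{\mathbf v}:=\frac{d}{dt}\Big|_{t=0}\log p_{\boldsymbol\theta,\sigma^2(\mathbf V+t\mathbf v)}(\mathbf X).$$

The *shape scores* are the $\ell_{\mathbf v}$ with $\mathbf v$ tangent. The scale–shape block of the Fisher information matrix is therefore the vector $\boldsymbol\Gamma_{\boldsymbol\vartheta,f_1;32}\in\mathbb R^K$ determined by

$$\mathring{\mathbf v}'\,\boldsymbol\Gamma_{\boldsymbol\vartheta,f_1;32}=\mathrm E[\ell_{\mathbf v}\,\ell_{\rm sc}]\qquad\text{for all }\mathbf v\text{ tangent at }\mathbf V.\tag{2}$$

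The remark at the end of Section 4 checks that this is the block appearing in Paindaveine's theorem.

To make (b) precise, let $\mathcal N$ be the nuisance tangent space. This is the closed linear span in $L^2$ of the location scores, of $\ell_{\rm sc}$, and of the scores of all quadratic-mean differentiable submodels in which only $f_1$ varies. The semiparametric information for shape is obtained by removing from the shape scores their projections on $\mathcal N$ (Bickel et al. (1993)). We call the model *fully adaptive* at $(\boldsymbol\vartheta,f_1)$ if this information equals the one available when $\boldsymbol\theta$, $\sigma^2$ and $f_1$ are known. By Pythagoras' theorem, this means that every shape score is orthogonal to $\mathcal N$.

## 3 The characterization of the determinant.

The following is Theorem 3.1 of Paindaveine (2008).

**Theorem 3.1** *Suppose that $S$ satisfies (A1) and $f_1$ satisfies (A2). The block $\boldsymbol\Gamma_{\boldsymbol\vartheta,f_1;32}$ vanishes at every $\boldsymbol\vartheta\in\boldsymbol\Theta_S$ if and only if $S=S_d$.*

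**Corollary 3.1** *Under the same assumptions, the model is fully adaptive at $(\boldsymbol\vartheta,f_1)$ for every $\boldsymbol\vartheta\in\boldsymbol\Theta_S$ if and only if $S=S_d$.*

The theorem is explained by identity (5) below, which can be read as

$$\boldsymbol\Gamma_{\boldsymbol\vartheta,f_1;32}=\frac{\mathrm E[(W-k)^2]}{4k\sigma^2}\ \operatorname{grad}_{\mathring{\mathbf V}}\log|\mathbf V|.$$

Whatever $S$ is, a change of shape is confounded with a change of scale to the extent that it alters the volume of the ellipsoid $\{\mathbf x:\mathbf x'\mathbf V^{-1}\mathbf x\le1\}$.

The original proof obtains the information matrix by reparametrizing a local asymptotic normality result (Lemma 4.1 and Theorem 2.1 there), and quotes the positivity of the scalar factor. It then relies on the five-part Lemma 4.2 there. That lemma supplies the constancy of $\nabla S$ on rays, Euler's identity, an integral representation of $S$, and the rank and null space of a $K\times k^2$ matrix.

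Below, the required block and the positivity of the factor come directly from (1). None of the five parts of that lemma is needed. We keep from it only the segment joining $\mathbf I_k$ to $\boldsymbol\Sigma$, which we normalize so that it stays in $\mathcal V_k^S$.

## 4 Proofs.

We use two standard derivatives at $t=0$: that of $(\mathbf V+t\mathbf v)^{-1}$ is $-\mathbf V^{-1}\mathbf v\mathbf V^{-1}$, and that of $\log|\mathbf V+t\mathbf v|$ is $\operatorname{tr}(\mathbf V^{-1}\mathbf v)$ (Jacobi's formula).

PROOF OF THEOREM 3.1. Differentiating the logarithm of (1) gives, almost surely,

$$\ell_{\mathbf v}=\frac12\Big(W\,\mathbf U'\mathbf V^{-1/2}\mathbf v\mathbf V^{-1/2}\mathbf U-\operatorname{tr}(\mathbf V^{-1}\mathbf v)\Big),\qquad \ell_{\rm sc}=\ell_{\mathbf V/\sigma^2}=\frac{W-k}{2\sigma^2}.\tag{3}$$

Both are square integrable by (A2). Since $W$ is a function of $R$ and $\mathrm E[\mathbf U\mathbf U'\mid R]=\mathbf I_k/k$,

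$$\mathrm E[\ell_{\mathbf v}\mid R]=\frac{W-k}{2k}\operatorname{tr}(\mathbf V^{-1}\mathbf v),\tag{4}$$

and hence

$$\mathrm E[\ell_{\mathbf v}\,\ell_{\rm sc}]=\frac{\mathrm E[(W-k)^2]}{4k\sigma^2}\operatorname{tr}(\mathbf V^{-1}\mathbf v).\tag{5}$$

The factor $\mathrm E[(W-k)^2]$ is positive. Otherwise $r\dot f_1(r)+kf_1(r)=0$ a.e., so $r^kf_1(r)$ would be a constant $c>0$, and $r^{k-1}f_1(r)=c/r$ would not be integrable. By (2) and (5), $\boldsymbol\Gamma_{\boldsymbol\vartheta,f_1;32}$ therefore vanishes on all of $\boldsymbol\Theta_S$ if and only if

$$\operatorname{tr}(\mathbf V^{-1}\mathbf v)=0\qquad\text{for all }\mathbf V\in\mathcal V_k^S\text{ and all }\mathbf v\text{ tangent at }\mathbf V.\tag{6}$$

If $S=S_d$, the derivative of $S$ at $\mathbf V\in\mathcal V_k^S$ in the direction $\mathbf v$ is $\operatorname{tr}(\mathbf V^{-1}\mathbf v)/k$, so (6) holds by the definition of tangency.

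Conversely, assume (6) and let $\boldsymbol\Sigma\in\mathcal S_k$. For $t\in[0,1]$, put $\boldsymbol\Sigma_t:=(1-t)\mathbf I_k+t\boldsymbol\Sigma$ and $\mathbf V_t:=\boldsymbol\Sigma_t/S(\boldsymbol\Sigma_t)$. By (A1), this is a differentiable curve with $\mathbf V_0=\mathbf I_k$ and $S(\mathbf V_t)\equiv1$, so its velocity $\dot{\mathbf V}_t$ is tangent at $\mathbf V_t$. Thus $\frac{d}{dt}\log|\mathbf V_t|=\operatorname{tr}(\mathbf V_t^{-1}\dot{\mathbf V}_t)=0$ for every $t$, and

$$\frac{|\boldsymbol\Sigma|}{S(\boldsymbol\Sigma)^k}=|\mathbf V_1|=|\mathbf V_0|=1.\qquad\square$$

PROOF OF COROLLARY 3.1. Since $\ell_{\rm sc}\in\mathcal N$, full adaptivity at every $\boldsymbol\vartheta$ makes (2) vanish identically, and Theorem 3.1 gives $S=S_d$.

Conversely, let $S=S_d$ and let $\mathbf v$ be tangent. By (4) and (6), $\mathrm E[\ell_{\mathbf v}\mid R]=0$, so $\ell_{\mathbf v}$ is orthogonal to every square-integrable function of $R$. This covers $\ell_{\rm sc}$. It also covers the score of any submodel in which only $f_1$ varies, because the likelihood ratios of such a submodel are functions of $R$. Finally, the location score $\varphi_{f_1}(R)\boldsymbol\Sigma^{-1/2}\mathbf U$ is odd in $\mathbf U$ while $\ell_{\mathbf v}$ is even, so they too are orthogonal. Hence $\ell_{\mathbf v}\perp\mathcal N$. $\square$

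REMARK. Paindaveine (2008) introduces the scale–shape block as an asymptotic covariance of normalized sums of the scores (3), and writes it as

$$\frac{\mathcal J_k(f_1)-k^2}{4k\sigma^2}\,\mathbf M\operatorname{vec}\mathbf V^{-1},$$

where $\mathcal J_k(f_1)=\mathrm E[W^2]$ and $\mathbf M$ is defined by $\mathbf M'\mathring{\mathbf v}=\operatorname{vec}\mathbf v$ for tangent $\mathbf v$. Since $\mathring{\mathbf v}'\mathbf M\operatorname{vec}\mathbf V^{-1}=\operatorname{tr}(\mathbf V^{-1}\mathbf v)$, this agrees with (2) and (5) provided that $\mathrm E[W]=k$, which is the usual centering of scores. To check it, let $g(r):=r^kf_1(r)$. Its derivative $\dot g(r)=(k-r\varphi_{f_1}(r))\,r^{k-1}f_1(r)$ is integrable by (A2), so $g$ has limits at $0$ and at $\infty$. Both are zero because $g(r)/r$ is integrable. Hence $\int_0^\infty\dot g(r)\,dr=0$, that is, $\mathrm E[W]=k$.
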